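# What Can a Platform Learn Without Violating Privacy? Posterior Moments and the Leakage of User Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms pool user data to learn about a common state, and in doing so they expose the users' private types. In the Gaussian model of Acemoglu, Fallah, Makhdoumi, Malekian, and Ozdaglar, every mechanism that lowers the mean-squared error of the state $\theta$ leaks information about some user. We determine how far this impossibility extends within the same model. Fix any informative experiment $\sigma$ about $\theta$, and suppose the first posterior moment that it moves is the $k$th. We prove that, as the number of users $n$ grows, the least $\chi^2$-leakage about an average group of $t$ users with which $\sigma$ can be implemented is
$$(1+o(1))\binom tk\frac{\operatorname{Var}(\mathbb E[\theta^k\mid\sigma])}{n^{2k}}.$$
One sequence of mechanisms attains this value for all $t$ at once, and for $t<k$ its leakage is exactly zero. For example, $|\theta|$ can be estimated consistently by a randomized statistic that is independent of each user's type. We also show that, for all $1\le t\le n$, the largest mutual information between $\theta$ and an output independent of the types of any $t$ users is $\frac12\log(n/t)$, up to an absolute additive constant.

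## 1 Introduction

The strongest promise a platform can make to a user is that it will learn nothing about her. Such a promise is useful only if the platform can still learn something about the population. Acemoglu et al. [2023] study this tension in a model in which user $i$ holds $X_i=\theta+Z_i$. The common state $\theta$ and the private types $Z_i$ are independent standard Gaussians, and information is measured by the reduction in mean-squared error. Their first theorem shows that the total information revealed about the types is at least $1/n$ times the information revealed about $\theta$, and that a mask-shuffle mechanism meets this bound. On this frontier, zero leakage means zero learning.

That theorem concerns the posterior mean of the state and the posterior mean of each type. A platform may instead want to know whether the state is extreme. Users may care about other attributes of their types, or about what is learned about a household. This leads to our question:

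> *For an arbitrary piece of information about the state, how much must be leaked about each user and each group of users? When can the leakage be exactly zero?*

Our first result answers this question for every fixed experiment about $\theta$, as $n\to\infty$. Call the index $k$ of the first posterior moment that an experiment moves its *order*. We show that the least leakage about a group of $t$ users is asymptotically $\binom tk n^{-2k}$ times the information that the experiment reveals about $\theta^k$. The case $k=t=1$ gives the frontier of Acemoglu et al. [2023].

The binomial coefficient vanishes when $t<k$, and our mechanism is then exactly independent of the types of any $t$ users. The impossibility of learning without leaking therefore extends from the posterior mean to the first $t$ posterior moments, and no further. In a large population, the platform can learn $|\theta|$ while learning nothing about any one user. It can also guess the sign of $\theta$ correctly about $76\%$ of the time while learning nothing about any pair, and this probability is optimal.

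Our second result is not asymptotic. Without privacy constraints, the data carry $\frac12\log(n+1)$ nats about $\theta$. When every group of $t$ users is perfectly protected, the maximum is $\frac12\log(n/t)+O(1)$, uniformly over $1\le t\le n$. Perfect protection of every individual thus costs only a bounded number of bits, even though it rules out any reduction in mean-squared error.

A simple calculation suggests why this is possible. We have $\mathbb E[X_1X_2\mid\theta]=\theta^2$, whereas $\mathbb E[X_1X_2\mid Z_i]=1$ for every $i$. The difficulty is to obtain such cancellations with output probabilities, which must lie in $[0,1]$, while reproducing a prescribed experiment and without observing the types.

### 1.1 Related literature

The closest work is Acemoglu et al. [2023]. Our lower bound on leakage extends the Cauchy–Schwarz argument of their Lemmas 1 and 2 to all Hermite degrees. Our main contributions are the matching mechanism and the capacity theorem.

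Rassouli et al. [2020] study outputs that are independent of each individual sample. For finite alphabets they characterize the optimum by a linear program and analyze large datasets. Raviv and Goldfeld [2022] and Deng et al. [2024] extend this requirement to subsets, using codes over finite fields. He et al. [2021], Strack and Yang [2024], and Xu and Zhao [2025] characterize signals that reveal nothing, or a limited amount, about a protected variable on which the designer can condition. In our setting the protected variables are latent, and all $\binom nt$ overlapping groups must be protected at once. Asoodeh et al. [2019] and Wang et al. [2019] allow a latent secret, and our leakage measure is the $\chi^2$-information used in the latter paper. To our knowledge, this literature contains neither Theorem 1 nor Theorem 2.

Several of our tools have antecedents. The link between limited independence and moment matching is central to Diakonikolas et al. [2010] and Benjamini et al. [2012]. The antiderivatives in our mechanism are iterated solutions of the equation of Stein [1972]. Lemma A2 uses a bound on elementary symmetric polynomials of the kind proved by Gopalan and Yehudayoff [2020]. The mechanism behind Theorem 2 combines modular addition, as in Example 1 of Rassouli et al. [2020], with a decomposition of a density into uniform distributions on cubes, in the spirit of Li and El Gamal [2017].

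Section 2 presents the model, the mechanism, and its optimality. Section 3 studies learning under perfect privacy. Section 4 concludes, and the Appendix contains the remaining proofs.

## 2 Environment

There are $n\ge2$ users. The variables $\theta,Z_1,\dots,Z_n$ are independent $\mathcal N(0,1)$, and user $i$'s data is $X_i=\theta+Z_i$. A **mechanism** maps $X=(X_1,\dots,X_n)$ and independent randomness to an output $M$ in a Polish space. We identify a mechanism with its output.

We write $\phi$ for the standard normal density and $(n)_j=n(n-1)\cdots(n-j+1)$. Logarithms are natural. The letter $C$ denotes an absolute constant whose value may change between occurrences.

The *revealed information* about a square-integrable variable $V$ is the reduction in its mean-squared error, $\mathcal I(V\mid M)=\operatorname{Var}(\mathbb E[V\mid M])$. The frontier of Acemoglu et al. [2023] is given by the inequality
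$$\frac1n\sum_{i=1}^n\mathcal I(Z_i\mid M)\ \ge\ \frac{\mathcal I(\theta\mid M)}{n^2}.\tag{1}$$

To account for every attribute of a group, we add up revealed information over an orthonormal basis. Define the Hermite polynomials by $\exp(sx-s^2/2)=\sum_k H_k(x)s^k/k!$. For a multi-index $\alpha$, let $H_\alpha(Z)=\prod_iH_{\alpha_i}(Z_i)$, so that $\mathbb E[H_\alpha(Z)^2]=\alpha!$.

**Definition 1** (Leakage). *The leakage about a group $S$ of users is*
$$\mathcal L(S\mid M)=\sum_{\alpha\ne0,\ \operatorname{supp}\alpha\subseteq S}\frac{\mathcal I(H_\alpha(Z)\mid M)}{\alpha!}.$$
*Its average over groups of size $t$ is $\mathcal L_t(M)$. A mechanism is $t$-private if $M$ is independent of $Z_S=(Z_i)_{i\in S}$ whenever $|S|\le t$.*

The sum does not depend on the basis. It is the $\chi^2$-divergence of the law of $(Z_S,M)$ from the product of its marginals. Since the Hermite polynomials are complete, $\mathcal L_t(M)=0$ if and only if $M$ is $t$-private.

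**Definition 2** (Experiment). *An experiment is a random variable $\sigma$ in a Polish space, specified by its joint law with $\theta$. Its order is the least $k\ge1$ with $\mathcal I(\theta^k\mid\sigma)>0$, or $\infty$ if there is none. A sequence of mechanisms $M_n$, one for each population size, implements $\sigma$ if $(\theta,M_n)\to(\theta,\sigma)$ in distribution.*

Every experiment that is not independent of $\theta$ has finite order, again by completeness.

### 2.1 Moment mechanism and its optimality

Let
$$T=\frac{\sum_iX_i}{\sqrt{n(n+1)}},\qquad \rho=\sqrt{\frac n{n+1}}.$$
The statistic $T$ is standard normal, is sufficient for $\theta$, and has correlation $\rho$ with $\theta$.

A mechanism that uses only $T$ cannot be both informative and $1$-private. Indeed, $\mathbb E[H_j(Z_1)\mid T]$ is a nonzero multiple of $H_j(T)$, so privacy would force $\mathbb E[H_j(T)\mid M]=0$ for every $j\ge1$. Our mechanism therefore also uses the deviations of the data from their average, which carry no information about $\theta$.

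Let $P$ be the orthogonal projection onto $\{x\in\mathbb R^n:\sum_ix_i=0\}$, and let $r_\tau(x)=\exp(-\tau|Px|^2/2)$. Let $e_j$ be the $j$th elementary symmetric polynomial in $n$ variables, and let $e_j(\partial)=\sum_{|S|=j}\prod_{i\in S}\partial_i$. For $1\le k\le n$, set
$$a=\frac{3C_0\sqrt k}{n},\quad b=\min\Big\{\frac12,\ \frac{6C_0k^{1/4}}{n^{3/4}}\Big\},\quad \tau=1+4b^2,\quad \eta=\exp(2nb^2)\sum_{j=2}^k\Big(\frac ab\Big)^j,\tag{2}$$
where $C_0$ is the absolute constant in Lemma A1.

**Definition 3** (Moment mechanism). *Let $1\le k\le n$, and let $\sigma$ be an experiment of order at least $k$ with finitely many values, labeled $1,\dots,K$. Write $\pi_m(\theta)=\mathbb P(\sigma=m\mid\theta)$ and $p_m=\mathbb P(\sigma=m)>0$. Define*
$$g_{m,0}=\pi_m-p_m,\qquad g_{m,j}(x)=\frac1{\phi(x)}\int_{-\infty}^xg_{m,j-1}(u)\phi(u)\,du,$$
$$G_m=\sum_{j=0}^k\rho^j\,\frac{(k)_j}{(n)_j}\,g_{m,j}(T)\,\frac{e_j(\partial)r_\tau(X)}{r_1(X)}.\tag{3}$$
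*The degree-$k$ moment mechanism outputs $m$ with probability $(p_m+G_m+\eta)/(1+K\eta)$.*

The term $j=0$ in (3) essentially runs the experiment with $T$ in place of $\theta$. The other terms cancel its leakage about small groups, and $\eta$ keeps the probabilities nonnegative.

**Proposition 1.** *The degree-$k$ moment mechanism is well defined and $(k-1)$-private. Moreover, there are a probability vector $(q_m)$ and a number $\omega\le1$ such that*
$$\mathbb P(M=m\mid\theta,T)=\omega\,\pi_m(T)+(1-\omega)q_m,\qquad \omega\ge\frac1{1+CK\sqrt{k/n}}.$$

For a bounded number of signal values, the loss $1-\omega$ vanishes whenever $k=o(n)$. Even at $k=n$, when every group of $n-1$ users is protected, $\omega$ stays bounded away from zero. We next state our main result.

**Theorem 1.** *Fix an experiment $\sigma$ of finite order $k$, and let*
$$\ell_{n,t}=\binom tk\frac{\mathcal I(\theta^k\mid\sigma)}{n^{2k}}.$$

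1. *Every sequence of mechanisms that implements $\sigma$ satisfies $\mathcal L_t(M_n)\ge(1-o(1))\,\ell_{n,t}$.*
2. *Some sequence of mechanisms that implements $\sigma$ satisfies $\mathcal L_t(M_n)\le(1+o(1))\,\ell_{n,t}$. Each mechanism in this sequence is $(k-1)$-private.*

*In both parts, $o(1)\to0$ as $n\to\infty$, uniformly over $1\le t\le n$.*

For $\sigma=\theta$ the order is one, and the least leakage is asymptotically $t/n^2$. For $\sigma=|\theta|$ the order is two, and it is asymptotically $t(t-1)/n^4$. The optimal mechanisms are symmetric across users, so the theorem also holds for the most exposed group in place of the average group.

Mask-shuffle with full sharing does not attain these values. Its output determines $|PX|^2$, which has variance $2(n-1)$ and covariance $2(n-1)/n$ with $H_2(Z_i)$. It therefore has $\mathcal L_1\ge(n-1)/n^2$, a factor of order $n$ above the optimum for learning $\theta$.

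### 2.2 Proof of Theorem 1

The proof has three steps.

- We bound the leakage of any mechanism from below by what it reveals about the Hermite polynomials of $\theta$.
- We compute the leakage of the moment mechanism and find that it matches this bound.
- We pass from experiments with finitely many values to general experiments.

**Lemma 1.** *For every mechanism and every $1\le t\le n$,*
$$\mathcal L_t(M)\ \ge\ \sum_{k=1}^t\binom tk\frac{\mathcal I(H_k(\theta)\mid M)}{n^k\,(n)_k}.$$
*In particular, if $M$ is $t$-private, then $\mathbb E[\theta^k\mid M]=\mathbb E[\theta^k]$ for all $k\le t$.*

**Lemma 2.** *Fix $k$ and an experiment $\sigma$ of order at least $k$ with finitely many values. Under the degree-$k$ moment mechanisms, $(\theta,M_n)\to(\theta,\sigma)$ in total variation. Moreover, uniformly over $1\le t\le n$,*
$$\mathcal L_t(M_n)=\binom tk\frac{\mathcal I(\theta^k\mid\sigma)+o(1)}{n^{2k}}.$$

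Both lemmas are proved in the Appendix. To obtain part 1 of the theorem, note that for every bounded continuous $\psi$,
$$\mathcal I(H_k(\theta)\mid M_n)\ge2\,\mathbb E[H_k(\theta)\psi(M_n)]-\mathbb E[\psi(M_n)^2].$$
The law of $\theta$ is fixed, so uniform integrability lets us replace $M_n$ by $\sigma$ on the right in the limit. Bounded continuous functions are dense in $L^2$ of the law of $\sigma$. Taking the supremum over $\psi$ therefore gives
$$\liminf_n\mathcal I(H_k(\theta)\mid M_n)\ge\mathcal I(H_k(\theta)\mid\sigma)=\mathcal I(\theta^k\mid\sigma).$$
The equality holds because $H_k$ is monic and the lower posterior moments are constant. Part 1 now follows from Lemma 1 and $(n)_k\le n^k$.

For part 2, fix a dense sequence in the signal space. Let $\sigma_l$ be the point nearest to $\sigma$ among its first $l$ terms, with ties broken by index. Then $\sigma_l\to\sigma$. Since $\sigma_l$ is a function of $\sigma$, it has order at least $k$, and $\mathcal I(\theta^k\mid\sigma_l)\le\mathcal I(\theta^k\mid\sigma)$. Apply Lemma 2 to each $\sigma_l$. Convergence in distribution is metrizable, so letting $l=l(n)$ grow slowly enough gives the required sequence. For $n<k$ we use a constant output. ■

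## 3 Learning under perfect privacy

Theorem 1 reduces the design of perfectly private mechanisms in a large population to a problem about $\theta$ alone.

**Corollary 1.** *Fix $t\ge1$.*

1. *An experiment can be implemented by $t$-private mechanisms if and only if its order exceeds $t$.*
2. *Consider a decision problem with finitely many actions and a bounded measurable payoff that depends on the action and $\theta$. As $n\to\infty$, its optimal value over $t$-private mechanisms converges to its optimal value over experiments of order greater than $t$.*
3. *For $t\in\{1,2\}$, the optimal probability of guessing the sign of $\theta$ from a $t$-private mechanism converges to $\mathbb P(|\theta|<\sqrt{2\log2})\approx0.761$.*

The optimal experiment in part 3 reports the true sign in moderate states and the opposite sign in extreme states. Its errors are infrequent, but they occur where $|\theta|$ is large, and so they hold the posterior mean at zero.

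We next ask how much information can be released in total, allowing $t$ to grow with $n$. Let $\mathcal C_{n,t}$ be the supremum of the mutual information $\operatorname{MI}(\theta;M)$ over $t$-private mechanisms.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $1\le t\le n$,*
$$\Big|\,\mathcal C_{n,t}-\frac12\log\frac nt\,\Big|\le C.$$

The upper bound holds because a distribution with $t$ Gaussian moments cannot place much more than $t^{-1/2}$ of its mass near one point. For the lower bound, we release a randomized version of $\mathbb E[\theta\mid X]$ modulo a period of order $t^{-1/2}$. This hides the leading digits of the state and reveals the digits between the scales $t^{-1/2}$ and $n^{-1/2}$, apart from a bounded number in expectation.

## 4 Conclusion

In the Gaussian model, the asymptotic privacy cost of an experiment is set by the first posterior moment that it moves. Groups smaller than the index of that moment can be protected perfectly. Whether a perfect guarantee destroys the value of pooled data therefore depends on the decision that the data serve.

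These guarantees are Bayesian. They rely on the Gaussian distributions and on an observer who sees only the output. We have also taken participation as given. How these mechanisms affect the sharing game, when users value decisions other than estimation of the mean, remains open.

## A Proofs

### Preliminaries

We use three published inequalities.

- **Freud's inequality** [Lubinsky, 2007, Theorem 3.1, with $p=1$ and $\alpha=2$, rescaled]. For $d\ge1$ and absolutely continuous $f$ with $\mathbb E|f'(\theta)|<\infty$, the infimum of $\mathbb E|f(\theta)-p(\theta)|$ over polynomials $p$ of degree at most $d$ is at most $Cd^{-1/2}\,\mathbb E|f'(\theta)|$.
- **Esseen's inequality** [Esseen, 1966]. If a probability measure $\nu$ on $\mathbb R$ has characteristic function $\hat\nu$, then for $\lambda>0$ every interval of length $1/\lambda$ has mass at most $C\lambda^{-1}\int_{-\lambda}^\lambda|\hat\nu|$.
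- **Hypercontractivity** [Janson, 1997, Chapter 5]. A polynomial $p$ of degree $k$ in Gaussian variables satisfies $\|p\|_4\le3^{k/2}\|p\|_2$. The complex-valued case follows by taking real and imaginary parts.

Let $\hat\theta=\mathbb E[\theta\mid X]=\sum_iX_i/(n+1)=\rho T$. Put $Y_i=X_i-\hat\theta$ and $W=\theta-\hat\theta$. Then
$$\theta=\rho T+W,\qquad Z_i=Y_i-W,\qquad \sum_iY_i=\rho T.\tag{A1}$$
The variable $W\sim\mathcal N(0,1/(n+1))$ is independent of $X$ and of the mechanism's randomness.

The vector $PY=PX=PZ$ is standard Gaussian on the range of $P$ and is independent of $(\theta,T)$. Hence, with $T(y)=\sum_iy_i/\rho$, the density of $Y$ is proportional to
$$\phi(T(y))\,r_1(y)\ \propto\ \exp\Big(-\tfrac12|y|^2-\tfrac12\big(\textstyle\sum_iy_i\big)^2\Big).\tag{A2}$$
The function $r_\tau$ and its derivatives take the same values at $X$ and at $Y$.

**Lemma A1.** *Let $k\ge1$, $|g_0|\le1$, and $\mathbb E[g_0(\theta)\theta^j]=0$ for $0\le j<k$. Define $g_j(x)=\phi(x)^{-1}\int_{-\infty}^xg_{j-1}\phi$. There is an absolute constant $C_0$ such that*
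$$\|g_j\|_\infty\le\frac{C_0^j}{\sqrt{(k)_j}}\quad(0\le j\le k),\qquad \mathbb E[g_k(\theta)]=\frac{(-1)^k}{k!}\,\mathbb E[g_0(\theta)\theta^k].$$

*Proof of Lemma A1:* Since $g_0$ has mean zero,
$$|g_1(x)|\le\phi(x)^{-1}\int_{|x|}^\infty\phi\le\sqrt{\pi/2}.$$
Integration by parts gives
$$\mathbb E[g_1(\theta)f'(\theta)]=-\mathbb E[g_0(\theta)f(\theta)]\tag{A3}$$
whenever $f$ is a polynomial or is smooth with compactly supported derivative. In particular, $g_1$ is orthogonal to polynomials of degree less than $k-1$.

If $k\ge2$, we may subtract any polynomial of degree at most $k-1$ from $f$ on the right of (A3). Freud's inequality then gives $|\mathbb E[g_1f']|\le C(k-1)^{-1/2}\,\mathbb E|f'|$. By duality, and by the first bound when $k=1$, we obtain $\|g_1\|_\infty\le C_0k^{-1/2}$.

Repeating this step with $k-1,k-2,\dots$ in place of $k$ proves the first claim. Applying (A3) $k$ times, starting from $f(x)=x^k$, proves the second. ■

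**Lemma A2.** *Let $0<b\le1/2$ and $\tau=1+4b^2$. Then $e_1(\partial)r_\tau=0$ and, for all $j$,*
$$|e_j(\partial)r_\tau|\le b^{-j}\exp(2nb^2)\,r_1.$$

*Proof of Lemma A2:* Let $N$ be standard Gaussian in $\mathbb R^n$, and put $w=-\tau Py+\mathrm i\sqrt\tau\,PN$. Differentiating the identity $r_\tau(y+h)=r_\tau(y)\,\mathbb E\exp(\sum_ih_iw_i)$ at $h=0$ gives
$$e_j(\partial)r_\tau(y)=r_\tau(y)\,\mathbb E[e_j(w)].$$
The first claim follows from $\sum_iw_i=0$.

For complex $u$ we have $|1+u|^2\le\exp(2\operatorname{Re}u+|u|^2)$. Using $\sum_iw_i=0$ again, we obtain
$$\Big|\prod_i(1+zw_i)\Big|\le\exp(b^2|w|^2/2)\qquad\text{for }|z|=b.$$
Cauchy's estimate gives $|e_j(w)|\le b^{-j}\exp(b^2|w|^2/2)$. Since $\tau\le2$, we have $|w|^2\le4|Py|^2+2|PN|^2$. It remains to note that $r_\tau(y)\exp(2b^2|Py|^2)=r_1(y)$ and
$$\mathbb E\exp(b^2|PN|^2)=(1-2b^2)^{-(n-1)/2}\le\exp(2nb^2).\qquad■$$

### Proof of Proposition 1

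Write $\chi=r_\tau(Y)/r_1(Y)\in(0,1]$ and $\varepsilon=\sqrt{k/n}\le1$.

**The probabilities are valid.** By Lemma A1 and $(n)_j\ge(n!)^{j/n}\ge(n/3)^j$,
$$\rho^j\frac{(k)_j}{(n)_j}\|g_{m,j}\|_\infty\le\frac{C_0^j\sqrt{(k)_j}}{(n)_j}\le a^j.$$
Lemma A2 then gives $|G_m-\chi g_{m,0}(T)|\le\eta$. Since
$$p_m+\chi g_{m,0}(T)=\chi\pi_m(T)+(1-\chi)p_m\ge0,$$
the probabilities are nonnegative. They sum to one because $\sum_mg_{m,0}=0$ and $G_m$ is linear in $g_{m,0}$.

**Privacy.** The $(k-j)$th derivative of $g_{m,k}\phi$ is $g_{m,j}\phi$, in the weak sense when $j=0$. Also, $\partial_iT(y)=1/\rho$, and each set of size $j$ lies in a fraction $(k)_j/(n)_j$ of the sets of size $k$. Viewing $G_m$ as a function of $y$, Leibniz's rule gives
$$G_m\,\phi(T)\,r_1=\rho^k\binom nk^{-1}e_k(\partial)\big[g_{m,k}(T)\,\phi(T)\,r_\tau\big].\tag{A4}$$
The bracketed function and its derivatives up to order $k$ have Gaussian decay.

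Take $\xi\in\mathbb C^n$, and let the dot denote the bilinear product. Multiply (A4) by $\exp(\xi\cdot y)$, integrate by parts, and use (A2). This proves the following identity with $Y$ in place of $Z$:
$$\mathbb E[G_m\exp(\xi\cdot Z)]=(-\rho)^k\binom nk^{-1}e_k(\xi)\,\mathbb E[g_{m,k}(T)\,\chi\exp(\xi\cdot Z)].\tag{A5}$$
Multiplying both sides by $\mathbb E\exp(-W\sum_i\xi_i)$ gives the stated version, by (A1).

If $\xi$ is supported on a set $S$ with $|S|<k$, then $e_k(\xi)=0$. Taking $\xi$ purely imaginary and using uniqueness of Fourier transforms, we get $\mathbb E[G_m\mid Z_S]=0$. Thus $\mathbb P(M=m\mid Z_S)$ is constant.

**Accuracy.** Recall that $PY$ is independent of $(\theta,T)$. We have $\mathbb E\chi=\tau^{-(n-1)/2}$. For $j\ge1$, the mean of $e_j(\partial)r_\tau(Y)/r_1(Y)$ is proportional to the integral of $e_j(\partial)r_\tau$ over the range of $P$. This integral vanishes, because each $\partial_i$ acts on functions of $Py$ as a directional derivative within that subspace. Therefore
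$$\mathbb P(M=m\mid\theta,T)=\frac{p_m+\eta+\tau^{-(n-1)/2}(\pi_m(T)-p_m)}{1+K\eta}.$$
This has the stated form, with $1/\omega=\tau^{(n-1)/2}(1+K\eta)$.

By (2), $nb^2\le36C_0^2\varepsilon$, so $\tau^{(n-1)/2}\le\exp(2nb^2)\le1+C\varepsilon$. If $b<1/2$, then $a/b=\sqrt\varepsilon/2$, and hence $\eta\le C\varepsilon$. If $b=1/2$, then $n\le144C_0^2$. This leaves finitely many pairs $(n,k)$, so $\eta\le C\varepsilon$ holds after enlarging $C$. We conclude that $1/\omega\le1+CK\varepsilon$. ■

### Proof of Lemma 1

By (A1), $\sum_iZ_i=\rho T-nW$. Integrating out $W$ gives, for real $s$,
$$\mathbb E\big[\exp(s\theta-s^2/2)\mid X\big]=\exp(s\rho T-s^2\rho^2/2)=\mathbb E\Big[\prod_i\exp(sZ_i-s^2/2)\,\Big|\,X\Big].$$
The Hermite expansions converge in $L^2$. Comparing coefficients of $s^k$ and then conditioning on $M$, we obtain
$$\mathbb E[H_k(\theta)\mid M]=\rho^k\,\mathbb E[H_k(T)\mid M]=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\,\mathbb E[H_\alpha(Z)\mid M].\tag{A6}$$
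Since $\sum_{|\alpha|=k}k!/\alpha!=n^k$, the Cauchy–Schwarz inequality gives, for $k\ge1$,
$$\mathcal I(H_k(\theta)\mid M)\le k!\,n^k\sum_{|\alpha|=k}\frac{\mathcal I(H_\alpha(Z)\mid M)}{\alpha!}.$$
A multi-index of degree $k\le t$ has at most $k$ nonzero entries. A uniformly random group of size $t$ thus contains its support with probability at least $(t)_k/(n)_k$. Summing over $k$ proves the bound. If $M$ is $t$-private, then $\mathbb E[H_k(\theta)\mid M]=0$ for $1\le k\le t$, which is the last claim. ■

### Proof of Lemma 2

Both $T$ and $\theta$ are standard normal, and their correlation tends to one. Approximating $\pi_m$ in $L^1(\phi)$ by bounded continuous functions shows that $\mathbb E|\pi_m(T)-\pi_m(\theta)|\to0$. Convergence in total variation now follows from Proposition 1, as does the case $t<k$.

Fix a group $S$ of size $t\ge k$. For $\xi\in\mathbb C^n$ supported on $S$, define
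$$\Gamma_m(\xi)=\mathbb E[G_m\exp(\xi\cdot Z-\xi\cdot\xi/2)]=\sum_{\operatorname{supp}\alpha\subseteq S}\mathbb E[G_mH_\alpha(Z)]\,\frac{\xi^\alpha}{\alpha!}.$$
Let $(\xi_i)_{i\in S}$ be independent standard complex Gaussians with $\mathbb E|\xi_i|^2=1$, and take norms with respect to their law. The monomials $\xi^\alpha$ are orthogonal, with squared norms $\alpha!$. Since $\mathbb EG_m=0$,
$$\mathcal L(S\mid M_n)=\frac1{(1+K\eta)^2}\sum_m\frac{\|\Gamma_m\|_2^2}{\mathbb P(M_n=m)}.\tag{A7}$$

For real $\xi$, the factor $\exp(\xi\cdot Z-\xi\cdot\xi/2)$ shifts the law of $Z$ by $\xi$. It therefore shifts $PY$ by $P\xi$, and it shifts $T$ by $\zeta=\sum_i\xi_i/\sqrt{n(n+1)}$. Evaluating the right side of (A5) in this way gives
$$\Gamma_m(\xi)=(-\rho)^k\,\tau^{-(n-1)/2}\binom nk^{-1}e_k(\xi)\,\Psi_m(\xi),\qquad\Psi_m=A_m(\zeta)\exp(-Q),\tag{A8}$$
where
$$A_m(\zeta)=\mathbb E[g_{m,k}(\theta)\exp(\zeta\theta-\zeta^2/2)],\qquad Q=\frac{\tau-1}{2\tau}\,\xi\cdot P\xi.$$
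Both sides of (A8) are entire, so the identity holds for complex $\xi$.

The function $A_m$ does not depend on $n$, and $|A_m(\zeta)|\le\|g_{m,k}\|_\infty\exp(|\zeta|^2/2)$. We also have
$$|\zeta|^2\le|\xi|^2/n,\qquad |Q|\le(\tau-1)|\xi|^2/2,\qquad\tau-1=O(n^{-3/2}).$$
Thus, for large $n$, $|\Psi_m|\le\|g_{m,k}\|_\infty\exp(|\xi|^2/n)$. Since $\mathbb E\exp(8|\xi|^2/n)\le(1-8/n)^{-n}$, the norms $\|\Psi_m\|_8$ are bounded. Moreover, $\mathbb E|\zeta|^2\le1/n$ and $\mathbb E|Q|=O(n^{-1/2})$. It follows that $\Psi_m\to A_m(0)$ in probability, and hence in $L^4$. All these estimates are uniform in $t$.

We have $\|e_k\|_2^2=\binom tk$. Hölder's inequality and hypercontractivity give
$$\|e_k(\Psi_m-A_m(0))\|_2\le3^{k/2}\binom tk^{1/2}\|\Psi_m-A_m(0)\|_4.$$
Therefore $\|e_k\Psi_m\|_2^2=\binom tk(A_m(0)^2+o(1))$. By Lemma A1,
$$A_m(0)=\frac{(-1)^k}{k!}\operatorname{Cov}(\pi_m(\theta),\theta^k).$$

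Finally, $\rho$, $\tau^{(n-1)/2}$, and $1+K\eta$ tend to one, while $\mathbb P(M_n=m)\to p_m$ and $\binom nk\sim n^k/k!$. Substituting in (A7) and (A8) yields
$$\mathcal L(S\mid M_n)=\binom tk n^{-2k}\Big(\sum_m\frac{\operatorname{Cov}(\pi_m(\theta),\theta^k)^2}{p_m}+o(1)\Big).$$
The sum equals $\mathcal I(\theta^k\mid\sigma)$. ■

### Proof of Corollary 1

Part 1 follows from Theorem 1. An experiment of infinite order is independent of $\theta$ and is implemented by ignoring the data.

For part 2, we may take outputs and signals to be recommended actions, since post-processing preserves privacy and cannot lower the order. By Lemma 1, every $t$-private output is itself an experiment of order greater than $t$. Conversely, Proposition 1 and Lemma 2 with $k=t+1$ approximate every such finite-valued experiment in total variation by $t$-private mechanisms.

For part 3, let $g(\theta)\in[-1,1]$ be the conditional mean of a guess in $\{-1,1\}$. The guess succeeds with probability $(1+\mathbb E[g(\theta)\operatorname{sgn}\theta])/2$, and order greater than one requires $\mathbb E[g(\theta)\theta]=0$.

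Put $c=\sqrt{2\log2}$ and $g^*(x)=\operatorname{sgn}(\operatorname{sgn}x-x/c)$. Then $\mathbb E[g^*(\theta)\theta]=2\phi(0)-4\phi(c)=0$. Since $g^*$ is odd, the experiment $g^*(\theta)$ has order greater than two. For every feasible $g$,
$$\mathbb E[g\operatorname{sgn}\theta]=\mathbb E[g\,(\operatorname{sgn}\theta-\theta/c)]\le\mathbb E[g^*(\operatorname{sgn}\theta-\theta/c)]=\mathbb E[g^*\operatorname{sgn}\theta],$$
where $g$ and $g^*$ are evaluated at $\theta$. Hence $g^*$ is optimal. It succeeds with probability $\mathbb P(|\theta|<c)$. ■

### Proof of Theorem 2

**Upper bound.** Let $M$ be $t$-private, and let $\nu$ be the conditional law of $T$ given $M$. By Lemma 1 and (A6), the first $t$ moments of $\nu$ are almost surely those of $\mathcal N(0,1)$. We claim that every interval of length $n^{-1/2}$ has $\nu$-mass at most $C/\sqrt t$.

This is trivial for $t=1$. Otherwise, let $d$ be the largest even integer not exceeding $t$, and put $\lambda=\sqrt{d/3}$. Taylor's theorem and $(d/2)!\ge(d/6)^{d/2}$ give
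$$|\hat\nu(s)-\exp(-s^2/2)|\le\frac{2s^d\,\mathbb E[\theta^d]}{d!}=\frac{2(s^2/2)^{d/2}}{(d/2)!}\le2\Big(\frac s\lambda\Big)^d.$$
Hence $\int_{-\lambda}^\lambda|\hat\nu|\le\sqrt{2\pi}+4\lambda/(d+1)\le C$. Since $n^{-1/2}\le1/\lambda$, Esseen's inequality proves the claim.

By (A1), $\sqrt{n+1}\,\theta$ is the sum of $\sqrt n\,T$ and a standard normal variable independent of $(T,M)$. Its conditional density is therefore at most
$$\frac C{\sqrt t}\sum_{l\in\mathbb Z}\sup_{[l,l+1]}\phi\le\frac{C}{\sqrt t}.$$
The conditional density of $\theta$ is thus at most $C\sqrt{n/t}$. Writing $h$ for differential entropy, we obtain
$$\operatorname{MI}(\theta;M)=h(\theta)-h(\theta\mid M)\le\tfrac12\log(n/t)+C.$$

**Lower bound.** The case $t=n$ is trivial, so let $k=t+1\le n$. Put
$$\Lambda=\mathrm{Id}_k+\mathbf 1\mathbf 1^\top,\qquad\Delta_j=\frac{2^{-j}}{\sqrt{k+1}}.$$
We first write a Gaussian law exactly as a mixture of uniform laws on cubes that are rarely small.

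**Lemma A3.** *Let $U$ be uniform on $[-1/2,1/2]^k$. There is a random pair $(J,V)\in\{0,1,\dots\}\times\mathbb R^k$, independent of $U$, such that $\mathbb EJ\le4/3$ and $V+\Delta_JU\sim\mathcal N(0,\Lambda^{-1})$.*

*Proof of Lemma A3:* Let $f(y)=c\exp(-y^\top\Lambda y/2)$ be the target density. With the same $c$, define
$$\Lambda_j=\Lambda+\Delta_j^2\Lambda^2,\qquad f_j(y)=c\exp(-y^\top\Lambda_jy/2).$$
Since $\|\Lambda\|=k+1$, we have $|\Lambda_jy|\le2|\Lambda y|$. Let $B_j$ be the uniform law on $\{-\Delta_j/4,\Delta_j/4\}^k$. Dropping the nonpositive quadratic term in the shift and using $\cosh x\le\exp(x^2/2)$, we get
$$(f_j*B_j)(y)\le f_j(y)\exp\Big(\frac{\Delta_j^2|\Lambda_jy|^2}{32}\Big)\le f_j(y)\exp\Big(\frac{3\Delta_j^2|\Lambda y|^2}8\Big)=f_{j+1}(y).$$
Thus the functions $v_0=f_0$ and $v_{j+1}=f_{j+1}-f_j*B_j$ are nonnegative.

Let $u_j$ be the density of $\Delta_jU$. Since $u_j=B_j*u_{j+1}$, the sum $\sum_{i\le j}v_i*u_i$ telescopes to $f_j*u_j$, which tends to $f$ in $L^1$. We may therefore give $(J,V)$ the joint density $(j,y)\mapsto v_j(y)$. Finally, $\operatorname{tr}\Lambda=2k$, so
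$$\mathbb P(J\le j)=\int f_j=\det(\mathrm{Id}_k+\Delta_j^2\Lambda)^{-1/2}\ge\exp(-k\Delta_j^2)\ge1-4^{-j}.$$
Summing the tail probabilities gives $\mathbb EJ\le4/3$. ■

We now define the mechanism. Let $Y'$ be $(Y_1,\dots,Y_k)$ minus its conditional mean given $(Y_i)_{i>k}$. By (A2), $Y'\sim\mathcal N(0,\Lambda^{-1})$, independently of $(Y_i)_{i>k}$. The mechanism draws $(J,V,U)$ from its conditional law given $V+\Delta_JU=Y'$. It then draws $D$ uniformly from $\{0,\dots,2^J-1\}$ and releases only
$$M=(\hat\theta+D\Delta_J)\bmod\Delta_0.$$

To check privacy, fix $i\le k$. Condition on $J$, $V$, $(Y_l)_{l>k}$, and all coordinates of $U$ except $U_i$. These variables determine $Y_{-i}$. Since $\hat\theta=\sum_lY_l$, the variable $\hat\theta+D\Delta_J$ equals a constant plus $\Delta_J(U_i+D)$. It is therefore uniform on an interval of length $\Delta_0$.

It follows that $M$ is uniform on $[0,\Delta_0)$ and independent of $Y_{-i}$. Since $W$ is independent of $(Y,M)$, the output is also independent of $Z_{-i}$. Every group of $t$ users omits some $i\le k$, so $M$ is $t$-private.

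It remains to bound the information. We have $(M-\theta)\bmod\Delta_0=(D\Delta_J-W)\bmod\Delta_0$, and $W$ is independent of $(J,D)$. Reduction modulo $\Delta_0$ does not increase differential entropy. Hence
$$h(M\mid\theta)\le h\big((D\Delta_J-W)\bmod\Delta_0\big)\le h(W)+\operatorname{Ent}(J,D),$$
where $\operatorname{Ent}$ is Shannon entropy. Comparison with the distribution that gives mass $2^{-2j-1}$ to each possible pair $(j,d)$ shows that $\operatorname{Ent}(J,D)\le(2\,\mathbb EJ+1)\log2$. Since $h(M)=\log\Delta_0$,
$$\operatorname{MI}(\theta;M)\ge\frac12\log\frac{n+1}{t+2}-\frac12\log(2\pi e)-\frac{11}3\log2\ \ge\ \frac12\log\frac nt-C.\qquad■$$
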